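# OPTIMAL INTERIOR REGULARITY FOR PLATES SUBJECT TO A ONE-SIDED CONSTRAINT ON A DIRECTIONAL DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational inequality for a Kirchhoff plate whose slope in a fixed direction must stay above an obstacle on an open planar set. If the obstacle is of class $C^{2,\gamma}$, the load lies in $L^p$ with $p>2$, and the constraint can be satisfied strictly, then every solution is locally of class $C^{2,1/2}$ in that set. The exponent is optimal, and nothing is assumed about the contact set. We also find the leading term of the slope at each contact point. The results are applied to a noncoercive problem of Le and Schmitt and to equilibrium measures of edge dislocations.

AMS Subject Classifications: 35J35, 35R35, 49J40, 74K20.

## 1. Introduction—Abstract results.

The starting point of this paper is the work of Le and Schmitt, [12], on noncoercive variational inequalities. One of their examples, (2.93) in [12], is a plate whose deflection $u$ satisfies $D_\tau u\ge0$ on a subdomain $\Omega_0$, where $\tau$ is a fixed direction. Their method produces solutions in $H^2$. Here we determine exactly how smooth the solutions are inside $\Omega_0$, for this and more general constraints $D_\tau u\ge\psi$. For $\psi\in C^{2,\gamma}$, loads in $L^p$, $p>2$, and a strictly feasible constraint, we prove that
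$$u\in C^{2,1/2}_{\rm loc}(\Omega_0).$$
No larger exponent is possible, even for zero load and zero obstacle. We do not study regularity at $\partial\Omega_0$ or smoothness of the free boundary.

For the classical constraint $u\ge\psi$, Frehse ([8], [9]) obtained $H^3_{\rm loc}$ and $W^{2,\infty}_{\rm loc}$ regularity, and Caffarelli and Friedman ([4]) obtained $C^2$ regularity in the plane. Thin obstacles were treated by Schild ([16]); see also [1] and the survey [6]. For fourth-order problems with a constraint on a first derivative, the regularity results known to us are one-dimensional ([2], [3]). In the plane the reaction is the *derivative* of a measure, the contact set may contain both segments and open regions, and the constraint gives no information on the derivative perpendicular to $\tau$.

The same problem arises, in dual form, for the dislocation energy of Mora, Rondi and Scardia ([15]). Its minimizers are known explicitly for quadratic confinement ([15], [5]). Our theorem gives the optimal regularity of the equilibrium potential for an arbitrary $C^{2,\gamma}$ confinement.

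The paper is organized as follows. In the rest of Section 1 we study nonnegative functions which are biharmonic, up to a given term, where they are positive. We prove a monotonicity formula, which gives $C^{1,1/2}$ regularity, and a comparison theorem in half discs. Section 2 applies these results to the constrained slope. It then treats the remaining second derivative, by showing that a large reaction forces the slope to detach only quadratically from the obstacle. We close with the behavior at contact points, examples and applications.

### 1.1. Notation and assumptions—Property (B).

• Points of $\mathbb R^2$ are written $z=(x,y)$, and $B_r(z)$ is an open disc, $B_r=B_r(0)$. Functions in $H^2_{\rm loc}$ are identified with their continuous representatives.

• The exponents $q\in(4,\infty)$ and $\gamma\in(0,1)$ are fixed. The constant $C$ may change from line to line.

**Definition 1.1.** Let $U\subset\mathbb R^2$ be open and $g\in L^q_{\rm loc}(U)$. The pair $(v,g)$ has *property (B)* on $U$ if $v\in H^2_{\rm loc}(U)$, $v\ge0$, and $\Delta v+g$ is harmonic in the open set $\{v>0\}$.

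We need a known truncation lemma (cf. [14]).

**Lemma 1.1.** *Let $\zeta\in H^2(\mathbb R^2)$ be nonnegative with compact support. Then $\zeta$ is the limit in $H^2$ of nonnegative functions in $C_c^\infty(\{\zeta>0\})$.*

**Proof.** For $\epsilon>0$, integration by parts gives
$$\int \frac{\zeta_x^4}{(\zeta+\epsilon)^2}=3\int\frac{\zeta_x^2\zeta_{xx}}{\zeta+\epsilon}.$$
Hence the left side is at most $9\int\zeta_{xx}^2$. The same holds for $y$, so $|\nabla\zeta|^2/\zeta\in L^2(\{\zeta>0\})$. Let $T\ge0$ be smooth, with $T(s)=0$ for $s\le1$ and $T(s)=s$ for $s\ge2$. The Hessian of $\epsilon T(\zeta/\epsilon)-\zeta$ vanishes a.e. outside $\{0<\zeta<2\epsilon\}$, and on that set it is bounded by $C(|D^2\zeta|+|\nabla\zeta|^2/\zeta)$. Thus $\epsilon T(\zeta/\epsilon)\to\zeta$ in $H^2$, and it remains to mollify. □

By Lemma 1.1, property (B) implies
$$\int(\Delta v+g)\,\Delta(\phi v)=0,\qquad 0\le\phi\in C_c^\infty(U).\tag{1.1}$$
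We also use the usual Caccioppoli inequality. If $v\in H^2_{\rm loc}$, $\eta$ is a cutoff function, and $\int(\Delta v+g)\Delta(\eta^4v)\le b$ with $b\ge0$, then
$$\|\eta^2v\|_{H^2}^2\le C_\eta\Big(b+\int_{\operatorname{supp}\eta}(v^2+g^2)\Big).\tag{1.2}$$

### 1.2. Growth at the zeros.

For $V\in H^2(S^1)$ put
$$Q(V)=\int_0^{2\pi}\Big(V''^2-\tfrac52V'^2+\tfrac9{16}V^2\Big)d\theta .$$
This form is indefinite, since $Q(\cos\theta)<0$. It does have a sign on nonnegative functions.

**Lemma 1.2.** *If $V\ge0$, then $Q(V)\ge0$. Equality holds only if $V=\kappa(1-\cos(\theta-\theta_0))^{3/2}$ for some $\kappa\ge0$ and $\theta_0$.*

**Proof.** We may assume that $V$ attains its minimum $m\ge0$ at $\theta=0$. Then $Y=V-m\ge0$, $Y(0)=Y'(0)=0$, and
$$Q(V)=Q(Y)+\tfrac98m\int Y+\tfrac{9\pi}8m^2.$$
Extend $Y|_{[0,2\pi]}$ by $Y(\theta+2\pi)=-Y(\theta)$. The extension is in $H^2_{\rm loc}$, and its Fourier frequencies $\xi$ lie in $\mathbb Z+\frac12$. For these, the symbol $(\xi^2-\frac14)(\xi^2-\frac94)$ of $Q$ is nonnegative. Hence $Q(V)\ge0$.

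Equality forces $m=0$ and leaves only $|\xi|=\frac12,\frac32$. The conditions at $0$ then give $Y=\sin^2\frac\theta2\,(c_1\cos\frac\theta2+c_2\sin\frac\theta2)$. Since $Y\ge0$ on $[0,2\pi]$, we have $c_1=0$ and $c_2\ge0$. □

**Theorem 1.1.** *Let $(v,g)$ have property (B) on $B_2$. Then*
$$\|v\|_{C^{1,1/2}(B_1)}\le C(q)\big(\|v\|_{L^\infty(B_2)}+\|g\|_{L^q(B_2)}\big).$$

**Proof.** We normalize the sum on the right to be at most $1$. The main point is to prove
$$v(0)=0\quad\Longrightarrow\quad v(z)\le C|z|^{3/2}\ \text{ in }B_1.\tag{1.3}$$

*Step 1. A first bound.* Let $v(0)=0$. In polar coordinates write $r=e^t$ and $v=r^{3/2}V(t,\theta)$. For $t\le0$, let $N(t)$ be the norm of $V$ in $H^2((t-1,t)\times S^1)$.

There is an affine function $l$ with $|v-l|\le Cr\|D^2v\|_{L^2(B_r)}$ in $B_r$. Since $v(0)=0$ and $v\ge0$, the same bound holds for $|l|$, and hence for $v$. By interpolation and (1.2),
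$$e^{t/2}N(t)\le C\|D^2v\|_{L^2(B_{e^t})}\le C,\qquad e^{t/2}N(t)\to0\quad(t\to-\infty).\tag{1.4}$$

*Step 2. A monotonicity formula.* Fix $0\le\chi\in C_c^\infty(-1,0)$ with $\int\chi=1$, and write
$$\langle h\rangle(t)=\iint\chi(s-t)h(s,\theta)\,ds\,d\theta .$$
Define the following smooth functions of $t$:
$$E_0=\langle V^2\rangle,\qquad E_1=\langle V_t^2\rangle,\qquad E_2=\langle V_\theta^2\rangle,$$
$$G=2E_1+E_2+\tfrac34E_0-\tfrac12E_0'-\tfrac12E_0'',\qquad J=E_1+G+G',$$
$$D=\big\langle V_{tt}^2+2V_{t\theta}^2+\tfrac12V_t^2+V_{\theta\theta}^2-\tfrac52V_\theta^2+\tfrac9{16}V^2\big\rangle .$$
Then $|E_0|+|G|+|J|\le CN^2$. By Lemma 1.2, $D\ge0$.

For smooth $v$ we have $\Delta^2v=r^{-5/2}PV$, where
$$P=\partial_t^4+2\partial_t^3-\tfrac12\partial_t^2-\tfrac32\partial_t+2(\partial_t^2+\partial_t)\partial_\theta^2+\partial_\theta^4+\tfrac52\partial_\theta^2+\tfrac9{16}.$$
We integrate by parts in $\theta$ and use the identities
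$$VV_{tttt}=V_{tt}^2+\tfrac12(V^2)_{tttt}-2(V_t^2)_{tt},$$
$$VV_{ttt}=\tfrac12(V^2)_{ttt}-\tfrac32(V_t^2)_t,\qquad VV_{tt}=\tfrac12(V^2)_{tt}-V_t^2.$$
This gives
$$\langle VPV\rangle=D+\tfrac12E_0''''+E_0'''-\tfrac14E_0''-\tfrac34E_0'-2E_1''-3E_1'-E_2''-E_2'=D-J'.$$
The left side equals $\int\Delta v\,\Delta(\phi v)\,dz$ with $\phi=r^{-1}\chi(\log r-t)$. In this form the identity extends to $H^2_{\rm loc}$ by density. By (1.1) and Hölder's inequality,
$$|J'-D|=\Big|\int g\,\Delta(\phi v)\Big|\le Ce^{\delta t}N(t),\qquad \delta=\tfrac12-\tfrac2q>0.\tag{1.5}$$

*Step 3. $N$ is bounded.* Suppose that $N\le Ce^{-\beta t}$ with $0\le\beta\le\frac12$. By (1.4), this holds for $\beta=\frac12$. Put $\beta_1=(\beta-\delta/2)^+$. Integrating (1.5) from $t$ to $0$ gives $J\le Ce^{-\beta_1t}$.

Now $(e^tG)'\le e^tJ$, and $e^tG\to0$ as $t\to-\infty$ by (1.4). Hence
$$\tfrac34E_0-\tfrac12E_0'-\tfrac12E_0''\le G\le Ce^{-\beta_1t}.$$
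The operator on the left maps $e^{-\beta_1t}$ and $e^{-3t/2}$ to multiples of themselves, with factors at least $\frac38$. Since $E_0\le Ce^{-t}$, the maximum principle on $(-\infty,0]$ gives $E_0\le Ce^{-\beta_1t}+\epsilon e^{-3t/2}$ for every $\epsilon>0$, with $C$ independent of $\epsilon$.

Let $\epsilon\to0$ and apply (1.2) on rescaled annuli. We obtain $N\le Ce^{-\beta_1t/2}$. After finitely many repetitions, $N\le C$. The Sobolev embedding now gives (1.3).

*Step 4. Conclusion.* After translation and dilation, (1.3) applies at every zero of $v$ in $B_{3/2}$. In particular, $\nabla v=0$ at these zeros. For $z\in B_1$ let $d(z)=\min\{\frac14,\operatorname{dist}(z,\{v=0\})\}$. If $d=d(z)>0$, then $v\le Cd^{3/2}$ and $\Delta^2v=-\Delta g$ in $B_d(z)$. The interior $W^{2,q}$ estimate gives
$$|\nabla v|\le Cd^{1/2},\qquad[\nabla v]_{C^{1/2}}\le C\qquad\text{in }B_{d/2}(z).$$
The second bound controls $\nabla v(z)-\nabla v(z')$ when $|z-z'|<d(z)/2$. Otherwise $d(z),d(z')\le3|z-z'|$, and the first bound applies. □

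**Corollary 1.1.** *Let $(v,g)$ have property (B) near $0$, with $v(0)=0$. There is $\kappa\ge0$ such that every sequence $\rho\to0$ has a subsequence along which, for some unit vector $e$,*
$$\rho^{-3/2}v(\rho z)\to\kappa(|z|+e\cdot z)^{3/2}\quad\text{in }C^1_{\rm loc}(\mathbb R^2).$$

**Proof.** Since $N$ is bounded, so is $J$. By (1.5), $\int_{-\infty}^0D<\infty$ and $J(-\infty)$ exists. The rescaled functions are bounded in $C^{1,1/2}_{\rm loc}$, and in $H^2$ on annuli. Let $r^{3/2}V$ be a limit. By lower semicontinuity, $V_t=0$ and $Q(V)\le0$, so Lemma 1.2 gives the stated form. Finally, $J(-\infty)=\int(V'^2+\frac34V^2)$ determines $\kappa$. □

**Remark 1.1.** Testing the bilaplacian with a weighted multiple of the solution is a method of Maz'ya ([13]). The exponent $3/2$ for clamped plates is known under geometric hypotheses on the clamped set; see [11]. In Theorem 1.1 the sign of $v$ replaces those hypotheses, so circles which miss $\{v=0\}$ cause no loss.

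### 1.3. A comparison theorem in half discs.

The next lemma allows us to use the maximum principle across the zero set of $v$, however irregular that set may be.

**Lemma 1.3.** *Let $0\le v\in H^2_{\rm loc}(U)$ and $0\le w\in L^2_{\rm loc}(U)$. Assume that $w=0$ on $\{v=0\}$, that $w$ is subharmonic in $\{v>0\}$, and that*
$$\Delta v\le\Lambda|\nabla v|\quad\text{a.e. on }\{w>0\},$$
*where $\Lambda\ge0$ is locally bounded. Then $\Delta w\ge0$ in $U$ in the sense of distributions.*

**Proof.** Let $0\le\eta\in C_c^\infty(U)$, $T(s)=s/(s+\epsilon)$, and $\zeta=\eta^2T(v)$. By Lemma 1.1, $\int w\Delta\zeta\ge0$. On $\{w>0\}$,
$$\begin{aligned}\Delta\zeta&\le T(v)\Delta\eta^2+\eta T'(v)|\nabla v|\,(4|\nabla\eta|+\Lambda\eta)-\eta^2|T''(v)||\nabla v|^2\\&\le T(v)\Delta\eta^2+\frac{\epsilon}{8(v+\epsilon)}(4|\nabla\eta|+\Lambda\eta)^2 .\end{aligned}$$
Dominated convergence, as $\epsilon\to0$, gives $\int w\Delta\eta^2\ge0$. Taking the functions $\eta^2$ to be mollifiers completes the proof. □

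**Theorem 1.2.** *Let $\psi\in C^{2,\gamma}(\overline{B}_2)$, and let $(v,\Delta\psi)$ have property (B) on $B_2$. For $0<\rho\le\frac12$ and $z\in B_{\rho/2}$ with $y\ne0$,*
$$\begin{aligned}v(z)\le{}&\frac1\pi\int_{-\rho}^{\rho}\left[\frac{2|y|^3\,v(\xi,0)}{((x-\xi)^2+y^2)^2}+\frac{y^2\,|\nabla v(\xi,0)|}{(x-\xi)^2+y^2}\right]d\xi\\&+Cy^2\Big(1+\rho^{-2}\sup_{B_\rho}v+\rho^{-1}\sup_{B_\rho}|\nabla v|\Big).\end{aligned}\tag{1.6}$$
*Here $C$ depends only on $\gamma$ and on bounds for $\sup_{B_2}v$ and $\|\psi\|_{C^{2,\gamma}}$.*

**Proof.** In $\{v>0\}$ the function $H=\Delta(v+\psi)$ is harmonic, and $v$ is of class $C^2$. Apply Lemma 1.3, with $\Lambda=0$, to the function equal to $(-H-\|\Delta\psi\|_\infty)^+$ on $\{v>0\}$ and to $0$ elsewhere. This function is subharmonic, and it is bounded in $L^2(B_{3/2})$ by (1.2). Therefore
$$\Delta v\ge-C\quad\text{in }B_1\cap\{v>0\}.\tag{1.7}$$

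By symmetry it suffices to work in $U=B_\rho\cap\{y>0\}$. Extend $\psi$ to a compactly supported $C^{2,\gamma}$ function on $\mathbb R^2$. Let $b$ be the Poisson integral of $2\psi_y(\cdot,0)$ in the upper half plane. Then $b$ is Lipschitz, so $|b-2\psi_y|\le Cy$. The function
$$h=2(v+\psi)_y-yH-b-C_0y$$
is harmonic in $U\cap\{v>0\}$. For a suitable $C_0$,
$$h=2v_y-y\Delta v-y\,c(z),\qquad0\le c(z)\le2C_0 .\tag{1.8}$$
Let $w=h^+$ on $\{v>0\}$ and $w=0$ elsewhere. Where $w>0$ we have $\Delta v\le2|\nabla v|/y$. By Lemma 1.3, $w$ is subharmonic in $U$. By (1.7), $w\le2|\nabla v|+Cy$.

Let $k$ be the Poisson integral of the function equal to $2|\nabla v(\xi,0)|$ for $|\xi|\le\rho$ and to $4\sup_{B_\rho}|\nabla v|$ for $|\xi|>\rho$. On the semicircle, the set $\{|\xi|>\rho\}$ has harmonic measure $\frac12$. Hence $\liminf(k-2|\nabla v|)\ge0$ at every point of $\partial U$, and so $w\le k+Cy$ in $U$. With $L=\Delta-\frac2y\partial_y$, (1.8) now yields
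$$Lv\ge-k/y-C\quad\text{in }U\cap\{v>0\}.$$

We have $L(yk/2)=-k/y$ and $L(y^2)=-2$. The kernel
$$\frac{2y^3}{\pi((x-\xi)^2+y^2)^2}$$
is annihilated by $L$ and has integral $1$ in $\xi$. Let $k_1$ be its integral against the function equal to $v(\xi,0)$ for $|\xi|\le\rho$ and to $6\sup_{B_\rho}v$ for $|\xi|>\rho$. The substitution $\xi=x+y\tan\vartheta$ turns the kernel into $\frac2\pi\cos^2\vartheta\,d\vartheta$. From a point of the semicircle, $[-\rho,\rho]$ subtends a right angle, and so has weight at most $\frac12+\frac1\pi<\frac56$. Thus $\liminf(k_1-v)\ge0$ on $\partial U$.

Consequently $v-k_1-yk/2-Cy^2$ is a subsolution for $L$ in $U\cap\{v>0\}$, with nonpositive upper limit at the boundary of this set. By the maximum principle it is nonpositive. Estimating the integrals over $|\xi|>\rho$ gives (1.6). □

**Remark 1.2.** The bound (1.7) is the counterpart of a basic estimate for the biharmonic obstacle problem ([9], [4]). The harmonicity of $2v_y-y\Delta v$ for biharmonic $v$ is classical and underlies Duffin's reflection formula ([7]).

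## 2. Regularity results for variational inequalities with a constraint on a directional derivative.

### 2.1. Notation—General results.

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain and let $\Omega_0\subset\Omega$ be open. We choose coordinates so that $\tau=(1,0)$.

• $a$ is the bilinear form of plate theory ([12], Remark 1.3). We use only that it is bounded on $H^2(\Omega)$ and that $a(u,\phi)=\int\Delta u\,\Delta\phi$ for $\phi\in C_c^\infty(\Omega)$.

• $j:H^2(\Omega)\to\mathbb R\cup\{\infty\}$ is convex and lower semicontinuous, and $j(w+\phi)=j(w)$ for $\phi\in C_c^\infty(\Omega_0)$. This functional carries the boundary conditions, whether free, clamped or unilateral.

• $f\in H^2(\Omega)^*$, $\psi\in L^2(\Omega_0)$, and $K=\{w\in H^2(\Omega):w_x\ge\psi\text{ a.e. in }\Omega_0\}$.

Throughout, $u$ is a solution of
$$\begin{cases}a(u,w-u)+j(w)-j(u)\ge\langle f,w-u\rangle,\quad\forall w\in K,\\ u\in K,\quad j(u)<\infty,\end{cases}\tag{2.1}$$
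and $v=u_x-\psi$. We consider the following hypotheses.

(H1) Near each point of $\Omega_0$, $\psi\in W^{2,q}$ and $f=\operatorname{div}F$ with $F\in L^q$.

(H2) Near each point of $\Omega_0$, $\psi\in C^{2,\gamma}$ and $f=\operatorname{div}F$ with $F\in C^{0,\gamma}$.

(S) There is $w_0\in K$ with $j(w_0)<\infty$ such that $\partial_xw_0-\psi$ has a positive essential lower bound on each compact subset of $\Omega_0$.

Condition (H2) implies (H1). It holds, with some $\gamma$, for $C^{2,\gamma}$ obstacles and $f\in L^p$, $p>2$. Condition (S) holds with $w_0$ a multiple of $x$ if $j$ is finite and $\psi$ is bounded above.

**Theorem 2.1.** *Assume* (H1). *Then $u_x\in H^2_{\rm loc}(\Omega_0)\cap C^{1,1/2}_{\rm loc}(\Omega_0)$. If* (S) *also holds, there is a Radon measure $\mu\ge0$ on $\Omega_0$ such that*
$$\Delta^2u=f-\mu_x\ \text{ in }\Omega_0,\qquad\operatorname{supp}\mu\subset\{v=0\}.\tag{2.2}$$

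**Proof.** By (2.1), $u$ minimizes $\ell(w)=a(u,w)-\langle f,w\rangle+j(w)$ on $K$. Give $H^2(\Omega)$ the equivalent norm $\|w\|^2=\int(|D^2w|^2+w^2)$, with inner product $(\cdot,\cdot)$. Let $u_\epsilon$ minimize
$$\tfrac12\|w-u\|^2+\ell(w)+\frac1{2\epsilon}\int_{\Omega_0}\big((w_x-\psi)^-\big)^2$$
over $H^2(\Omega)$. Put $v_\epsilon=\partial_xu_\epsilon-\psi$ and $\mu_\epsilon=v_\epsilon^-/\epsilon$. Comparison with $u$ gives
$$\tfrac12\|u_\epsilon-u\|^2+\frac1{2\epsilon}\int_{\Omega_0}(v_\epsilon^-)^2\le\ell(u)-\ell(u_\epsilon).$$
As $\ell$ has a continuous affine minorant, $\{u_\epsilon\}$ is bounded, and its weak limit points lie in $K$. Hence $\liminf\ell(u_\epsilon)\ge\ell(u)$, and both terms on the left tend to $0$. The Euler equation is
$$\Delta^2u_\epsilon=f-\partial_x\mu_\epsilon+u-u_\epsilon\quad\text{in }\Omega_0.\tag{2.3}$$

Let $B$ be a small disc with closure in $\Omega_0$. There is $u_0\in W^{3,q}(B)$ with $\Delta^2u_0=f$ in $B$; under (H2), we may take $u_0\in C^{3,\gamma}(\overline B)$. Replace $u,u_\epsilon,\psi$ by $u-u_0$, $u_\epsilon-u_0$, $\psi-\partial_xu_0$ in $B$. This leaves $v$ and $v_\epsilon$ unchanged and removes $f$ from (2.3).

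Since $\mu_\epsilon\in H^1_{\rm loc}(B)$, we get $u_\epsilon\in H^4_{\rm loc}(B)$ and $v_\epsilon\in H^2_{\rm loc}(B)$. Differentiate (2.3) in $x$ and test with $\eta^4v_\epsilon$, where $\eta\in C_c^\infty(B)$:
$$\begin{aligned}\int(\Delta v_\epsilon+\Delta\psi)\Delta(\eta^4v_\epsilon)={}&-\frac1\epsilon\int\eta^4(\partial_xv_\epsilon^-)^2+\frac1{2\epsilon}\int(v_\epsilon^-)^2\,\partial_x^2\eta^4\\&+\int(v-v_\epsilon)\eta^4v_\epsilon\ \le\ o(1).\end{aligned}$$
By (1.2), $\{v_\epsilon\}$ is bounded in $H^2_{\rm loc}(B)$. Therefore $v\in H^2_{\rm loc}(B)$ and $v_\epsilon\to v$ locally uniformly. On any compact subset of $\{v>0\}$, $\mu_\epsilon$ vanishes for small $\epsilon$, so $\Delta^2u=0$ in $B\cap\{v>0\}$. Thus $(v,\Delta\psi)$ has property (B) on $B$, and Theorem 1.1 proves the first assertion.

Now assume (S), and return to the original unknowns. Varying $u_\epsilon$ toward $w_0$ and using $\mu_\epsilon v_\epsilon\le0$, we find
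$$\int_{\Omega_0}\mu_\epsilon(\partial_xw_0-\psi)\le(u_\epsilon-u,w_0-u_\epsilon)+\ell(w_0)-\ell(u_\epsilon)\le C.$$
A subsequence of $\{\mu_\epsilon\}$ therefore converges vaguely on $\Omega_0$. Its limit satisfies (2.2). □

### 2.2. The reaction measure—Optimal regularity.

Theorem 2.1 says nothing about $u_{yy}$. To control it, we study a measure $\mu\ge0$ satisfying (2.2). The question is local. After subtracting $u_0$, translating and dilating, we may assume that
$$\Delta^2u=-\mu_x\ \text{ in }B_4,\qquad u_x,\,v\in C^{1,1/2}(\overline B_4),\qquad\mu(B_4)<\infty,$$
and, under (H2), that $\psi\in C^{2,\gamma}(\overline B_4)$. Constants may now depend on these data.

For $z\in B_2$ and $0<s\le1$, put
$$\omega(z,s)=\inf_{l\text{ affine}}\ \sup_{B_s(z)}|u_x-l|,$$
so that $\omega(z,s)\le Cs^{3/2}$. Since $\mu_{xx}=-\Delta^2u_x$,
$$\Big|\int\phi_{xx}\,d\mu\Big|\le Cs^2\,\omega(z,s)\,\|D^4\phi\|_\infty,\qquad\phi\in C_c^\infty(B_s(z)).\tag{2.4}$$

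Fix an even function $0\le\varrho\in C_c^\infty(-\frac12,\frac12)$, nonincreasing on $[0,\infty)$, with $\varrho(\frac14)>0$ and $\int\varrho=1$. The reaction per unit length at scale $s$ is measured by
$$m_s(z)=\frac1s\int\varrho\Big(\frac{x'-x}s\Big)\varrho\Big(\frac{y'-y}s\Big)d\mu(x',y').$$
By (2.4) and the choice of $\varrho$,
$$\mu(B_{s/4}(z))\le Cs\,m_s(z),\qquad|\partial_x^2m_s(z)|\le Cs^{-3}\omega(z,s)\le Cs^{-3/2}.\tag{2.5}$$

**Lemma 2.2.** *There is $C_1\ge1$ such that, for $z\in B_2$ and $s=2^ir\le1$, $i=0,1,\dots$,*
$$m_r(z)\le m_s(z)+C_1\sqrt s.\tag{2.6}$$
*In particular, $m_r\le C$ on $B_2$ for $0<r\le1$.*

**Proof.** Translate $z$ to $0$. The function $\varrho(t)-\frac12\varrho(t/2)$ is even and has integral zero. It therefore equals $\chi''$ for some $\chi\in C_c^\infty(-1,1)$. Since $\varrho(y/2r)\ge\varrho(y/r)$, (2.4) gives
$$m_r-m_{2r}\le\int\partial_x^2\big[r\chi(x/r)\varrho(y/r)\big]\,d\mu\le C\sqrt r.$$
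Summing over dyadic scales proves (2.6). The last assertion follows by choosing $s\in(\frac12,1]$. □

The following estimate is the main step. Where the reaction per unit length is $M$, the slope has quadratic growth with coefficient at most $C/M$.

**Lemma 2.3.** *Assume* (H2). *For $z\in B_1$ and $0<r\le1$,*
$$\omega(z,r)\big(m_r(z)+\sqrt r\big)\le Cr^2.\tag{2.7}$$

**Proof.** Translate $z$ to $0$, and put $M=m_r(0)$ and $R=c_0M^2$. Since $M\le C$, we can fix $c_0>0$, independent of $z$ and $r$, so that $R\le\frac14$ and $C_1\sqrt R\le M/2$. By (2.6),
$$m_s(0)\ge M/2\quad\text{for }s=2^ir\le R.\tag{2.8}$$
Let $\delta>0$ be a small constant to be chosen. If $r\ge\delta^2R/2$, then $M\le C(\delta)\sqrt r$, and (2.7) follows from $\omega(0,r)\le Cr^{3/2}$. We therefore assume $r/\delta<\delta R/2$. Until $\delta$ is fixed, the constants do not depend on it.

*Step 1. The contact set follows the $x$-axis.* Suppose that $m_s(\xi,0)=0$, where $|\xi|\le R$ and $s=2^ir\le R$. Since $m_s\ge0$, its derivative also vanishes at this point. By (2.5), (2.8) and Taylor's formula, $M\le Cs^{-3/2}\xi^2$. That is,
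$$s\le C_2|\xi|^{4/3}R^{-1/3}.$$
Given $|\xi|\le\delta R$, take the smallest $s=2^ir$ exceeding the right side. For small $\delta$ we have $s\le R$. Hence $m_s(\xi,0)>0$, and $B_s((\xi,0))$ contains a zero of $v$.

Put $\epsilon(t)=(r/t)^{1/2}+(t/R)^{1/6}$. We have shown that, for small $\delta$,
$$\operatorname{dist}\big((\xi,0),\{v=0\}\big)\le Ct\,\epsilon(t)^2\le t\qquad(|\xi|\le t,\ \ r/\delta\le t\le\delta R).\tag{2.9}$$
Also, $v$ has a zero in $B_r$, so
$$\sup_{B_t}v\le Ct^{3/2},\qquad\sup_{B_t}|\nabla v|\le Ct^{1/2}\qquad(r\le t\le1).\tag{2.10}$$

*Step 2. Quadratic growth.* Define the finite number
$$X=1+\sup_{r/\delta\le t\le1}t^{-2}\sup_{B_t}v.$$
For $r/\delta\le t\le\delta R$, Theorem 1.1, rescaled to $B_{4t}$, gives $[\nabla v]_{C^{1/2}(B_{2t})}\le CXt^{1/2}$. Since $v$ and $\nabla v$ vanish on $\{v=0\}$, (2.9) implies
$$v(\xi,0)\le CXt^2\epsilon(t),\qquad|\nabla v(\xi,0)|\le CXt\,\epsilon(t)\qquad(|\xi|\le t).$$

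Let $r/\delta\le t\le\delta R/2$, and apply (1.6) with $\rho=\delta R$ at points of $B_t$. After division by $\pi$, the two kernels there have integrals $1$ and $|y|$. For $|\xi|>2t$ they are bounded by $Ct^3\xi^{-4}$ and $Ct^2\xi^{-2}$. Splitting the integral at $|\xi|=2t$ and using (2.10), we get
$$\begin{aligned}t^{-2}\sup_{B_t}v&\le CX\Big(\epsilon(2t)+\int_{2t}^{\delta R}\epsilon(\xi)\frac{d\xi}\xi\Big)+C(\delta R)^{-1/2}\\&\le C\delta^{1/6}X+C(\delta R)^{-1/2}.\end{aligned}$$
For $t\ge\delta R/2$ the last bound follows directly from (2.10). Thus
$$X\le C\delta^{1/6}X+C(\delta R)^{-1/2}.$$
Fixing $\delta$ small gives $X\le C/M$, and hence $\sup_{B_r}v\le Cr^2/M$. Since $\psi\in C^2$ and $M\le C$, also $\omega(0,r)\le Cr^2/M$. As $\sqrt r\le CM$ in the present case, (2.7) follows. □

We can now prove the main result.

**Theorem 2.2.** *Let $u$ solve* (2.1), *and assume* (S).

(a) *Under* (H1), *$u\in C^{2,1/4}_{\rm loc}(\Omega_0)$. Every Radon measure $\mu\ge0$ with* (2.2) *satisfies $\mu(B_r(z))\le Cr$ for small $r$, locally uniformly in $z$.*

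(b) *Under* (H2), *$u\in C^{2,1/2}_{\rm loc}(\Omega_0)$.*

**Proof.** The bound on $\mu$ follows from (2.5) and Lemma 2.2. We shall show that
$$|\langle\Delta^2u,\phi\rangle|\le Cs^{4+\beta}\|D^4\phi\|_\infty,\qquad\phi\in C_c^\infty(B_{s/4}(z)),\tag{2.11}$$
for $z\in B_{1/2}$ and dyadic $s\le\frac18$, with $\beta=\frac14$ in case (a) and $\beta=\frac12$ in case (b). Normalize $s^4\|D^4\phi\|_\infty=1$, so that $|\phi|\le C$. Put
$$p(\xi)=\int\phi(x'-\xi,y')\,d\mu(x',y').$$
Then $|p'(0)|=|\langle\Delta^2u,\phi\rangle|$. On any interval $[-l,l]$,
$$|p'(0)|\le l^{-1}\sup|p|+l\sup|p''|.\tag{2.12}$$

*Step 1. Case* (a). By (2.4), (2.5) and Lemma 2.2, $|p|\le Cs$ and $|p''|\le Cs^{-1/2}$. The choice $l=s^{3/4}$ gives (2.11).

*Step 2. Case* (b). Put $n_s=m_s+C_1\sqrt s$. For $s\le\frac18$, Lemmas 2.2 and 2.3 and (2.5) give, on $B_1$,
$$m_s\le n_{2s}\le C,\qquad\omega(\cdot,s)\le\frac{Cs^2}{n_{2s}},\qquad|\partial_x^2m_s|\le\frac{C_3}{s\,n_{2s}}.\tag{2.13}$$
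We claim that, for a large constant $\Theta$ and all dyadic $s\le\frac14$,
$$|\partial_xm_s|\le\Theta s^{-1/2}\quad\text{in }B_{1/2+\sqrt s}.\tag{2.14}$$
This holds for $s=\frac14$ if $\Theta$ is large. Suppose that it holds for $2s$, and fix $z\in B_{1/2+\sqrt s}$. Put
$$M=n_{2s}(z),\qquad l=\frac{3M\sqrt{2s}}{4\Theta}.$$
Since $M\le C$, for large $\Theta$ the horizontal segment $I$ with center $z$ and half length $l$ lies in $B_{1/2+\sqrt{2s}}$. By the induction hypothesis,
$$M/4\le n_{2s}\le7M/4\quad\text{on }I.\tag{2.15}$$
Thus $|\partial_x^2m_s|\le4C_3/(sM)$ on $I$. We now argue as in Glaeser's inequality ([10]). Since $m_s\ge0$ at both ends of $I$ and $m_s(z)\le M$, Taylor's formula gives
$$|\partial_xm_s(z)|\le\frac Ml+\frac{2C_3l}{sM}=\Big(\frac{4}{3\sqrt2}\,\Theta+\frac{3C_3}{\sqrt2\,\Theta}\Big)s^{-1/2}.$$
Because $4<3\sqrt2$, this is at most $\Theta s^{-1/2}$ when $\Theta$ is large, independently of $s$. The claim follows.

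With the same $M$ and $l$, (2.4), (2.5), (2.13) and (2.15) give $|p|\le CsM$ and $|p''|\le C/M$ on $[-l,l]$. By (2.12), $|p'(0)|\le C\sqrt s$. This is (2.11) with $\beta=\frac12$.

*Step 3. Conclusion.* Choose a radial $\sigma\in C_c^\infty(B_1)$ with $\int\sigma=1$ and $\int|z|^2\sigma=0$, and let $\sigma_s=s^{-2}\sigma(\cdot/s)$. Let
$$\Phi(z)=\frac1{8\pi}|z|^2\log|z|,\qquad\Delta^2\Phi=\delta_0 .$$
The mean of a biharmonic function $w$ over $\partial B_r(z)$ is $w(z)+r^2\Delta w(z)/4$. Hence the smooth function $\chi=\Phi*(\sigma_1-\sigma_2)$ vanishes outside $B_2$, and
$$u*\sigma_s-u*\sigma_{2s}=(\Delta^2u)*\big(s^2\chi(\cdot/s)\big).$$
By (2.11), for small dyadic $s$,
$$|D^i(u*\sigma_s-u*\sigma_{2s})|\le Cs^{2+\beta-i}\quad\text{in }B_{1/2},\qquad0\le i\le3.$$
Summing over $s$ shows that $u\in C^2(B_{1/2})$. To estimate $D^2u(z)-D^2u(z')$, use $i=2$ for $s\le|z-z'|$ and $i=3$ for the remaining scales. This gives $u\in C^{2,\beta}(B_{1/2})$. The subtracted function $u_0$ belongs to $W^{3,q}\subset C^{2,1/2}$, so the proof is complete. □

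**Remark 2.1.** Condition (S) cannot be omitted. Let $\Omega=\Omega_0=(0,1)^2$ and $\psi=0$. Let $u=u(y)$ be any function in $H^2(0,1)$, and let $j$ be the indicator function of $u+H_0^2(\Omega)$. Then $u$ is the only element of $K$ at which $j$ is finite, so it solves (2.1).

### 2.3. Behavior at contact points.

The next theorem shows that a nonzero term of order $3/2$ in the slope has a prescribed profile. Its zero set is a half line parallel to $\tau$.

**Theorem 2.3.** *Assume* (H2) *and* (S), *and let $z_0\in\Omega_0$ with $v(z_0)=0$. There are $\kappa\ge0$ and a choice of sign such that*
$$(u_x-\psi)(z_0+z)=\kappa\,(|z|\pm x)^{3/2}+o(|z|^{3/2})\qquad(z\to0).$$

**Proof.** We use the setting of Section 2.2, with $z_0=0$. Let $\kappa$ be given by Corollary 1.1. There is nothing more to prove if $\kappa=0$, so let $\kappa>0$.

No limit in Corollary 1.1 is then affine, so $\omega(0,\rho)\ge c\rho^{3/2}$ for small $\rho$. By (2.7) and (2.5), $\mu(B_\rho)\le C\rho^{3/2}$. Let $v_0=\kappa(|z|+e\cdot z)^{3/2}$ be one of the limits. Along a further subsequence, the measures $E\mapsto\rho^{-3/2}\mu(\rho E)$ converge to a measure $\mu_0$. It is supported on the ray $\Gamma=\{v_0=0\}$ and satisfies
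$$\partial_x^2\mu_0=-\Delta^2v_0 .\tag{2.16}$$
With the angle $\theta\in[-\pi,\pi]$ measured from $e$, we have $\Delta v_0=3\sqrt2\,\kappa\,r^{-1/2}\cos(\theta/2)$. Thus, away from the origin, $\Delta^2v_0$ is a nonzero measure carried by $\Gamma$.

Let $\nu=(\nu_1,\nu_2)$ be a unit normal to $\Gamma$. Testing (2.16) with $(\nu\cdot z)^2\phi$, where $\phi\in C_c^\infty(\mathbb R^2\setminus\{0\})$, gives $\nu_1^2\int\phi\,d\mu_0=0$. If $\nu_1\ne0$, then $\mu_0$ vanishes away from the origin, contrary to (2.16). Hence $e=\pm(1,0)$. The rescalings depend continuously on $\rho$, so their set of limits is connected and only one sign occurs. □

### 2.4. Examples and applications.

We first show that the exponents in Theorems 2.1 and 2.2 (b) are optimal.

**Example 2.1.** Let $\Omega=\Omega_0=B_1$, $f=0$, $\psi=0$, and
$$u=r^{5/2}\Big(5\cos\frac\theta2-\cos\frac{5\theta}2\Big),\qquad|\theta|\le\pi .$$
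Up to a factor, this function is used in [1] for the constraint $u\ge0$. It is of class $C^2$, and
$$u_x=10\,r^{3/2}\cos^3\frac\theta2\ge0,\qquad\Delta u=30\,r^{1/2}\cos\frac\theta2 .$$
Hence $\Delta^2u=-\mu_x$, where $\mu$ is the measure $60|x|^{1/2}dx$ on the negative $x$-axis.

The bounded linear functional $j(w)=\int w_x\,d\mu-a(u,w)$ vanishes on $C_c^\infty(\Omega)$; it represents edge loads. For $w\in K$,
$$a(u,w-u)+j(w)-j(u)=\int w_x\,d\mu\ge0.$$
So $u$ solves (2.1), and (H2) and (S) hold. For no $\beta>\frac12$ is $u_x$ of class $C^{1,\beta}$ near the origin.

We return to problem (2.93) of [12]:
$$\begin{cases}\displaystyle a(u,w-u)+\alpha\int_\Omega k|\nabla u|^{\alpha-2}\nabla u\cdot\nabla(w-u)+j(w)-j(u)\ge0,\quad\forall w\in K,\\ u\in K=\{w\in H^2(\Omega):D_\tau w\ge0\text{ in }\Omega_0\}.\end{cases}\tag{2.17}$$
Here $k\in L^\infty(\Omega)$ and $j(w)=\int_{\partial\Omega}b\,[(\partial_\nu w)^+]^2dS$, with $b\ge0$ bounded. Corollary 2.12 of [12] gives conditions for the existence of nontrivial solutions.

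**Corollary 2.1.** *Let $\alpha>1$. Every solution of* (2.17) *satisfies $D_\tau u\in C^{1,1/2}_{\rm loc}(\Omega_0)$ and $u\in C^{2,1/4}_{\rm loc}(\Omega_0)$. If $k$ is locally Hölder continuous in $\Omega_0$, then $u\in C^{2,1/2}_{\rm loc}(\Omega_0)$.*

**Proof.** The solution satisfies (2.1) with $F=\alpha k|\nabla u|^{\alpha-2}\nabla u$. Since $\nabla u\in H^1$, we have $F\in L^q$, and (S) holds with $w_0=x$. Theorems 2.1 and 2.2 (a) give the first assertion. If $k$ is locally Hölder continuous, then so is $F$, and Theorem 2.2 (b) applies. □

Finally, consider the interaction kernel of positive edge dislocations,
$$W(z)=-\log|z|+\frac{y^2}{|z|^2}.$$
Our axes are interchanged with respect to [15]. The equilibrium conditions for a measure $\mu$ in a confining potential $U$ are
$$W*\mu+U\ge c\ \text{ a.e. in }\mathbb R^2,\qquad W*\mu+U=c\ \ \mu\text{-a.e.},\tag{2.18}$$
where $c$ is a constant. Up to a constant factor, $\Phi_x*\mu$ is the Airy stress function generated by $\mu$.

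**Corollary 2.2.** *Let $U\in C^{2,\gamma}_{\rm loc}(\mathbb R^2)$. Let $\mu$ be a compactly supported probability measure of finite logarithmic energy satisfying* (2.18). *Then $\mu(B_r(z))\le Cr$ for all $z$ and $r$, and*
$$W*\mu\in C^{1,1/2}_{\rm loc}(\mathbb R^2),\qquad\Phi_x*\mu\in C^{2,1/2}_{\rm loc}(\mathbb R^2).$$

**Proof.** Finite energy gives $\mu\in H^{-1}$. Hence $u=-\Phi_x*\mu$, which solves $\Delta^2u=-\mu_x$, belongs to $H^2_{\rm loc}$. We have $-4\pi\Phi_{xx}=W-\frac32$. So, with $\psi=(c-\frac32-U)/4\pi$,
$$v=u_x-\psi=(W*\mu+U-c)/4\pi\ge0 .$$
Radial mollifications of $W$ are bounded above by $W+1$, and locally bounded below. By dominated convergence and (2.18), the $H^{-1}$–$H^1$ pairing $\langle\mu,v\rangle$ is zero.

Let $\Omega=\Omega_0$ be any disc containing $\operatorname{supp}\mu$. As in Example 2.1, $u$ solves (2.1) with $f=0$ and $j(w)=\langle\mu,w_x\rangle-a(u,w)$, and (H2) and (S) hold. By Theorem 2.1, $v$ has a representative in $C^{1,1/2}_{\rm loc}$. It vanishes on $\operatorname{supp}\mu$ because $\langle\mu,v\rangle=0$. Thus $\mu$ satisfies (2.2), and Theorem 2.2 applies. The growth bound on $\mu$ makes $W*\mu$ continuous, so it agrees everywhere with its regular representative. □

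**Remark 2.2.** For $U=|z|^2/2$, the equilibrium measure is the semicircle law on the $x$-axis ([15]). On that axis $W*\mu$ is its logarithmic potential, which is of class $C^{1,1/2}$ and no better at the endpoints of the support. The exponents in Corollary 2.2 are therefore optimal as well.

## REFERENCES

[1] G. Aleksanyan, *Regularity of the free boundary in the biharmonic obstacle problem*, arXiv:1603.06819.

[2] S. C. Brenner, L.-Y. Sung and W. Wollner, *A one dimensional elliptic distributed optimal control problem with pointwise derivative constraints*, arXiv:2003.08504.

[3] H. Brézis and G. Stampacchia, *Remarks on some fourth order variational inequalities*, Ann. Sc. Norm. Sup. Pisa **4** (1977), 363–371.

[4] L. A. Caffarelli and A. Friedman, *The obstacle problem for the biharmonic operator*, Ann. Sc. Norm. Sup. Pisa **6** (1979), 151–184.

[5] J. A. Carrillo, J. Mateu, M. G. Mora, L. Rondi, L. Scardia and J. Verdera, *The ellipse law: Kirchhoff meets dislocations*, Comm. Math. Phys. **373** (2020), 507–524.

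[6] D. Danielli and A. Haj Ali, *A survey on obstacle-type problems for fourth order elliptic operators*, arXiv:2211.09311.

[7] R. J. Duffin, *Continuation of biharmonic functions by reflection*, Duke Math. J. **22** (1955), 313–324.

[8] J. Frehse, *Zum Differenzierbarkeitsproblem bei Variationsungleichungen höherer Ordnung*, Abh. Math. Sem. Univ. Hamburg **36** (1971), 140–149.

[9] J. Frehse, *On the regularity of the solution of the biharmonic variational inequality*, Manuscripta Math. **9** (1973), 91–103.

[10] G. Glaeser, *Racine carrée d'une fonction différentiable*, Ann. Inst. Fourier **13** (1963), 203–210.

[11] V. A. Kondrat'ev, J. Kopáček, D. M. Lekveishvili and O. A. Oleinik, *Sharp estimates in Hölder spaces and the exact Saint-Venant principle for solutions of the biharmonic equation*, Trudy Mat. Inst. Steklov. **166** (1984), 91–106.

[12] V. K. Le and K. Schmitt, *Minimization problems for noncoercive functionals subject to constraints II*, Adv. Differential Equations **1** (1996), 453–498.

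[13] V. G. Maz'ya, *Behaviour of solutions to the Dirichlet problem for the biharmonic operator at a boundary point*, Equadiff IV, Lecture Notes in Math. **703**, Springer, Berlin, 1979, 250–262.

[14] V. G. Maz'ya, *Sobolev Spaces*, 2nd ed., Springer, Heidelberg, 2011.

[15] M. G. Mora, L. Rondi and L. Scardia, *The equilibrium measure for a nonlocal dislocation energy*, Comm. Pure Appl. Math. **72** (2019), 136–158.

[16] B. Schild, *A regularity result for polyharmonic variational inequalities with thin obstacles*, Ann. Sc. Norm. Sup. Pisa **11** (1984), 87–122.
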